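# Online learning from a few adaptively chosen sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the features in an online prediction problem are drawn from at most $K$ unknown distributions, where both the distributions and the order of their use may depend on the past. For classes of VC dimension $d$ and horizon $T$, the minimax regret under logarithmic loss is known to lie between $\Omega(d\max\{K,\log(T/d)\})$ and roughly $Kd\log^3T$. We show that it is $K^2d\log T$, up to powers of $\log\log T$, whenever $2\le K\le\log T$ and $4\log(2K)\le d\le\sqrt T$. First, we prove a lower bound of order $K^2d\log T/\log K$, so the cost of the sources is not additive. Then we construct a forecaster whose regret is $O(d\log T(\log\log T)^2)$ for fixed $K$, and $O(K^2d\log T)$ once $K,d\ge(\log\log T)^3$. Both bounds also hold for the logarithm of the stochastic sequential covering number.

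**Keywords:** Online learning, changing environments, logarithmic loss, VC dimension, stochastic sequential covering.

## 1 Introduction

We study sequential prediction when the feature distribution changes over time. Every VC class can be learned online from i.i.d. features, while even thresholds cannot be learned from arbitrary ones. Wu, Grama and Szpankowski (2023) proposed an intermediate model in which the features come from a small number of *sources*. The environment may switch among them at every round, and it may design a new source after inspecting the data produced so far. The learner is never told which source is in use. We ask how much this freedom costs.

### 1.1 Problem setting

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d\ge1$. To avoid measurability questions, we take $\mathcal X$ to be standard Borel and $\mathcal H$ to be a countable class of measurable functions, with a fixed enumeration. Our only condition on the features $X_1,\dots,X_T$ is the following.

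**Assumption 1.** Almost surely, the conditional laws $\mathrm{Law}(X_t\mid X^{t-1})$, $t\in[T]$, take at most $K$ distinct values.

Let $\mathfrak P_K$ be the set of such processes. We list the sources as $\mu_1,\mu_2,\dots$ in order of first use. *Phase $j$* runs from the first use of $\mu_j$ until just before the first use of $\mu_{j+1}$.

Logarithms are natural, and we write
$$L=\log T,\qquad \ell=\log\log T,\qquad r=\lceil L^3\rceil .$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $T$ exceeds an absolute constant.

### 1.2 The goal

At round $t$, a forecaster sees $X^t$ and the earlier labels, and outputs a distribution $q_t$ on $\{0,1\}$.

**Definition 1 (Minimax regret).** Let
$$R_T(d,K)=\sup_{\mathrm{VC}(\mathcal H)\le d}\ \inf_q\ \sup_{P\in\mathfrak P_K}\ \mathbb E_P\Big[\sup_{h\in\mathcal H}\sum_{t=1}^T-\log q_t(h(X_t))\Big],$$
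where $q_t$ is computed from the labels given by $h$.

This is the expected worst-case regret under logarithmic loss, since a binary comparator has loss either zero or infinity. The hypothesis $h$ may depend on all the features.

**Definition 2 (Stochastic sequential cover).** A set $\mathcal G$ of maps from finite feature sequences to $\{0,1\}$ is a *cover* if, for each $P\in\mathfrak P_K$, the following holds with probability at least $1-1/T$: every $h\in\mathcal H$ has some $g\in\mathcal G$ with $g(X^t)=h(X_t)$ for all $t$.

Mixing over a cover and a fair coin gives regret at most $\log|\mathcal G|+O(1)$. For an $\eta$-mixable loss bounded by one, the aggregating algorithm (Vovk, 1990) gives regret $\eta^{-1}\log|\mathcal G|+1$ against arbitrary labels. We seek the order of $R_T(d,K)$ and of the smallest $\log|\mathcal G|$.

### 1.3 Related work

**One source.** For i.i.d. features from an unknown law, Bhatt and Kim (2021) obtained regret of order $\sqrt T$, and Bilodeau, Foster and Roy (2023) obtained polylogarithmic regret in the well-specified case. Wu, Heidari, Grama and Szpankowski (2022) introduced stochastic sequential covers and proved a bound of order $d\log^2T$. Wu and Szpankowski (2026) recently reached the optimal order $d\log T$ for exchangeable features.

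**Several sources.** Wu, Grama and Szpankowski (2023) proved, for $T$ not too small,
$$c\,d\max\{K,\log(T/d)\}\le R_T(d,K)\le C\,Kd\log^3T\cdot\log(d\log(KT)).\tag{1.1}$$
These are the best earlier bounds we know of. The arguments for one source do not extend directly. Even with two sources, the number of points drawn from one can carry information about the sample from the other, which destroys exchangeability.

**Techniques.** Our voting rule builds on the majority of three of Simon (2015). We analyze it with an exchangeable prior, as in Catoni (2007). Conditioning on the multisets of independent blocks is standard in permutation inference; see Hore and Ramdas (2026) for its use with changepoints. Choosing an error threshold at which the set of good hypotheses is stable is an idea from replicable learning (Bun et al., 2023). Shattered sets guide prediction in Hanneke (2012) and Goel et al. (2023). Lemma 2 rests on the self-bounding property of VC entropy (Boucheron, Lugosi and Massart, 2000). The lower bound uses additive secret sharing and the deletion method for Zarankiewicz's problem (Erdős and Spencer, 1974).

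### 1.4 Our approach

**A nearly quadratic lower bound.** A positive point hidden among $T^{c}$ negative decoys costs the forecaster $c\log T$. We show that each new source lets the environment reuse many old sources as suppliers of decoys.

**A nearly matching forecaster.** We separate two tasks.

1. **Making few mistakes.** We choose hypotheses in a way that is insensitive to the exact number of points drawn from each source.
2. **Paying for the mistakes.** Naming the time of a mistake costs $\log T$. We reduce this to $O(\log\log T)$ per mistake, plus $O(Kd\log T)$ per phase.

**Organization of the paper.** Section 2 gives the lower bound. Sections 3 and 4 address the two tasks, and Section 5 combines them. All proofs are in Appendix A.

## 2 Regret linear in $K$ is impossible

One source costs $d\log T$, so one might expect $K$ sources to cost $Kd\log T$. This fails already for $d=4$.

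**Theorem 1.** Let $2\le K\le L$ and $d\le\sqrt T$. For every integer $s$ with $2\le s\le d/2$,
$$R_T(d,K)\ge c\,\frac ds\,K^{2-2/(s+1)}\,L .$$
In particular, $R_T(d,K)\ge cK^2dL/\log(2K)$ if $d\ge4\log(2K)$.

Informally, we hide one positive point for each edge of a bipartite graph between new and old sources. To keep the VC dimension small, certain pairs of positive points must jointly encode all earlier ones, and the decoys must imitate these relations. Samples already drawn from an old source would then expose the next positive point. A new source avoids this by relating its points only to decoys that have not yet been drawn.

## 3 A predictor with few mistakes

In Sections 3 and 4 the learner is randomized and is told when each phase begins. Section 5 removes both conveniences.

### 3.1 Background: patterns on a subsample

Let $\mathrm{Pat}(W,S)$ be the number of label patterns of a class $W$ on a sample $S$. We use two classical facts about classes of VC dimension at most $d$.

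- By Sauer's lemma, $\mathrm{Pat}(W,S)\le(|S|+1)^d$. Also, $\mathrm{Pat}(W,S)\le(ea)^d$ if $|S|\le ad$ and $a\ge1$.
- The graph joining patterns that differ in one coordinate has at most $d\cdot\mathrm{Pat}(W,S)$ edges (Haussler, Littlestone and Warmuth, 1994).

The next lemma permits very large union bounds at a small price.

**Lemma 2.** Let $W$ have VC dimension at most $d$, and let $Q\ge1$. Let $U$ consist of $K$ independent i.i.d. samples, the $k$th of size between $n_k$ and $Q(n_k+1)$. Let $S$ consist of $n_k$ prescribed entries of the $k$th sample, for each $k$. For every integer $\lambda\ge1$,
$$\mathbb P\big(\mathrm{Pat}(W,U)>e^d(2Q\lambda)^{2d}\,\mathrm{Pat}(W,S)\big)\le2^Ke^{-\lambda d}.$$

### 3.2 The voting rule

Let $V$ contain the hypotheses consistent with all earlier phases, and let $S$ be the labeled sample of the current phase so far. Write $\mathrm{err}_S(g)$ for the number of errors of $g$ on $S$. Write $\mathrm{Err}(g)=\{x:g(x)\ne h(x)\}$, where $h$ gives the labels. Let $\mathrm{Rep}(S)$ contain, for each pattern of $V$ on $S$, the first member of $V$ with that pattern.

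Put $\gamma=dr^3$. For $E\subseteq\mathcal X$, define
$$F_\theta=\{g\in\mathrm{Rep}(S):\ \mathrm{err}_S(g)\le\theta,\ g\text{ is correct on }S\cap E\}.$$
The procedure $\mathrm{Draw}(E)$ takes the least $\theta\in\{\gamma,2\gamma,\dots\}$ with $|F_{\theta+\gamma}|\le e^d|F_\theta|$, and returns a uniform element of $F_\theta$. Since $1\le|F_\theta|\le e^{2dL}$, it stops with $\theta\le3L\gamma$.

**Algorithm 1.** At each round, using fresh randomness:

1. Let $g_1=\mathrm{Draw}(\emptyset)$ and $g_2=\mathrm{Draw}(\mathrm{Err}(g_1))$. This uses only the observed set $S\cap\mathrm{Err}(g_1)$.
2. Let $g_3$ be the first member of $V$ consistent with $S$.
3. Guess $f_t=\mathrm{maj}(g_1(X_t),g_2(X_t),g_3(X_t))$.

**Proposition 3.** Let $K\le L$ and $P\in\mathfrak P_K$. With probability at least $1-T^{-2}$, simultaneously for all $h\in\mathcal H$, Algorithm 1 makes at most $CK(K+d)(L+K\ell)\,\ell$ mistakes.

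## 4 From mistakes to logarithmic loss

For a class $W$ and a sample $B$, let $\mathrm{Sh}(W,B)$ count the sets of entries of $B$ that $W$ shatters, including the empty set when $W\neq\emptyset$. Put $W^{x,y}=\{g\in W:g(x)=y\}$ and
$$\mathrm{ext}_W(A)=\{x:\ W^{x,0}\text{ and }W^{x,1}\text{ both shatter }A\}.$$
Thus $x\in\mathrm{ext}_W(A)$ exactly when $A$ remains shattered after an entry equal to $x$ is added.

**Algorithm 2.** Color each round red or blue by a fair coin. We describe the red rounds; a separate copy with the colors exchanged handles the blue rounds. At the start of a phase, set $W=\mathcal H$ and $B=\emptyset$. At a red round, given a guess $f_t$:

1. Compute $\rho_t(y)=\mathrm{Sh}(W^{X_t,y},B)/\mathrm{Sh}(W,B)$ for $y\in\{0,1\}$.
2. Compute $\sigma_t$, the fraction of shattered sets $A\subseteq B$ with $X_t\in\mathrm{ext}_W(A)$.
3. Assign probability $r^{-4}\rho_t(1-f_t)$ to the label $1-f_t$, and the rest to $f_t$.
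4. Observe the label $y_t$ and replace $W$ by $W^{X_t,y_t}$.
5. If the sum of the $\sigma_t$ since the last refresh, or since the start of the phase, exceeds $dr^3$, then *refresh*: let $B$ be all blue features of the phase so far.

**Proposition 4.** Let $K\le L$ and $P\in\mathfrak P_K$. With probability at least $1-T^{-2}$, for every $h\in\mathcal H$ and every sequence of guesses with $M$ mistakes, Algorithm 2 has total logarithmic loss at most $4M\log r+CK^2dL$.

## 5 The minimax regret

Feeding the guesses of Algorithm 1 to Algorithm 2 gives the upper bound.

**Theorem 5.** Let $1\le K\le L$. Every class of VC dimension at most $d$ has a cover with
$$\log|\mathcal G|\le C\big[K^2dL+K(K+d)(L+K\ell)\,\ell^2\big].$$
The same bound holds for $R_T(d,K)$.

For fixed $K$ this is $O(d\log T(\log\log T)^2)$, which removes almost two factors of $\log T$ from (1.1). Since $L+K\ell\le2L\ell$, Theorems 1 and 5 give the following.

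**Corollary 6.** If $2\le K\le\log T$ and $4\log(2K)\le d\le\sqrt T$, then
$$c\,\frac{K^2d\log T}{\log(2K)}\ \le\ R_T(d,K)\ \le\ C\,K^2d\log T\left(1+\frac{(\log\log T)^3}{\min\{K,d\}}\right).$$

## 6 Discussion

With few sources, the regret depends on the horizon almost as it does for i.i.d. data, but it is nearly quadratic in the number of sources. When $d\ge K$, Proposition 3 shows that the number of mistakes remains nearly linear in $K$. In that range the quadratic cost comes from not knowing when the mistakes will occur.

Three questions remain open. We do not know whether the factors $\log K$ and $\log\log T$ in Corollary 6 can be removed. For constant $d$, our bounds place the exponent of $K$ only between $2-O(1/d)$ and $2$. Finally, Theorem 5 applies to bounded mixable losses, but Theorem 1 concerns only logarithmic loss and covers.

## A Proofs

### A.1 Proof of Theorem 1

Set
$$D=\lfloor d/(2s)\rfloor,\quad N=\lfloor(T/d)^{1/8}\rfloor,\quad\kappa=1000,\quad m=\min\{\lfloor K/2\rfloor,\lfloor\log_\kappa N\rfloor\}.$$
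Then $\log N\ge L/17$ and $m=\Omega(K)$. In this proof $a,b,c$ denote positions, defined next.

**Step 1: Positions.** There is a bipartite graph between $m$ *stages* and $m$ *suppliers* with no $K_{s,s}$ and with $J\ge\frac12m^{2-2/(s+1)}$ edges. To see this, keep each edge with probability $p=m^{-2/(s+1)}$ and delete one edge from each copy of $K_{s,s}$. The expected number of copies is at most $m^{2s}p^{s^2}/(s!)^2\le pm^2/4$.

Call the edges *positions*, and number them $1,\dots,J$ in order of stage. For $b<c$, write $b\sim c$ if one of the following holds:

- they have the same stage;
- they have the same supplier;
- the supplier of $c$ is not adjacent to the stage of $b$.

Any $2s$ positions contain a pair $b\sim c$. Otherwise, the stages of the first $s$ and the suppliers of the last $s$ would form a $K_{s,s}$.

**Step 2: The class.** For each position $c$, introduce the following *roles* of type $c$:

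- one *target*;
- *decoys* $(c,i)$, for $i\in[N^3]$;
- *masks* $(b,c,i,e)$, for each $b<c$ with the same supplier as $c$, each $i\in[N^3]$ and each $e\in[T^3]$.

Each type has its own set of *names*, as many as it has roles. A point $x$ of type $c$ consists of a name of type $c$, together with an entry $x[\nu]\in G_{\min\{b,c\}}$ for each name $\nu$ of each type $b\ne c$. Let $\mathcal X_c$ be the set of such points. Here $G_b$ is a cyclic group with a fixed bijection
$$\mathrm{enc}_b:\mathcal X_1\times\dots\times\mathcal X_{b-1}\to G_b .$$
The recursion is well founded, because $\mathcal X_c$ involves only $G_1,\dots,G_c$.

For points of different types, put $R(x,x')=x[\mathrm{name}(x')]+x'[\mathrm{name}(x)]$. Let $\mathcal H_0$ consist of the indicators of all sets $\{w_1,\dots,w_J\}$ with $w_c\in\mathcal X_c$ and
$$R(w_b,w_c)=\mathrm{enc}_b(w_1,\dots,w_{b-1})\qquad\text{whenever }b\sim c.$$
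The domain also contains a dummy point, always labeled $0$.

The trace of such a set on a finite set $S$ is determined by its at most $2s$ elements of highest type. Indeed, if there are $2s$ of them, they include a pair $b\sim c$, which determines $w_1,\dots,w_{b-1}$. Hence there are at most $\sum_{j\le2s}\binom{|S|}{j}$ traces, and $\mathrm{VC}(\mathcal H_0)\le2s$.

Let $\mathcal H$ be the product of $D$ copies of $\mathcal H_0$ on disjoint domains. Then $\mathrm{VC}(\mathcal H)\le d$.

**Step 3: The process.** There is one source for each supplier and one for each stage. A source first chooses a copy uniformly, and then a role in that copy. Unassigned probability goes to the copy's dummy.

- A supplier gives probability $1/m$ to each of its positions $c$, spread uniformly over the decoys of type $c$.
- A stage gives probability $\varepsilon_l=N^{-6}\kappa^{-l}$ to the target of its $l$th position. It gives probability $\beta=1/(4m^2N^3)$ to each mask family $(b,c,i,\cdot)$ with $b$ in the stage, spread uniformly over $e$. Its dummy has probability at least $1/2$.

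The process runs one *batch* for each position, in order. The batch of the $l$th position of a stage has $10D/\varepsilon_l$ rounds. Each round independently uses the position's supplier with probability $mN\varepsilon_l\le1/2$, and its stage otherwise. The total length is at most $20mDN^6\kappa^m\le T$. Any remaining rounds use a supplier.

We now attach points to roles, independently in each copy. Match roles to names uniformly within each type, and choose a uniform index $i_b^*\in[N^3]$ for each $b$. A decoy is *fresh* at a stage if it has not been drawn before that stage. For each position $b$, declare the following *links*, with freshness taken at the stage of $b$.

- **(L1)** For each $c$ with $b\sim c$, target $b$ is linked to target $c$ and to all fresh decoys of type $c$.
- **(L2)** A mask $(b,c,i,e)$ is linked to every target $a\sim c$ whose stage precedes that of $b$.
- **(L3)** A mask $(b,c,i,e)$ is linked to decoy $(b,i)$ if that decoy is fresh, and to target $b$ if $i=i_b^*$.

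All decoy points are created at the outset. At the start of a stage, we create its target points $w_b$ in order, and then its mask points. Entries are independent and uniform, with one exception. For each link between points $x,x'$ whose lower type is $a$, the point created later sets its entry so that
$$R(x,x')=\mathrm{enc}_a(w_1,\dots,w_{a-1}).\tag{A.1}$$
By (L1), labeling exactly the targets by $1$ gives a member of $\mathcal H$.

Fix the names, indices, uniform entries and source choices. Then each conditional law is one of $2m\le K$ sources, each determined by the data preceding its first use. We have therefore defined a mixture of members of $\mathfrak P_K$. It suffices to bound from below the expected loss of an arbitrary forecaster under this mixture.

**Step 4: What the forecaster sees.** Fix a copy and a position $b$, the $l$th of its stage. Condition on the indices $i_a^*$ with $a\ne b$, and on the names, indices and uniform entries of the other copies. Let $\mathcal E$ be the event that, in the fixed copy and up to the end of batch $b$:

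- target $b$ is first drawn during batch $b$, and no later target is drawn;
- no decoy or mask is drawn twice, and decoy $(b,i_b^*)$ is not drawn.

Summing geometric series, the first condition fails with probability at most $e^{-5}+60/\kappa$. The expected number of decoy draws is at most $10m^3N$. So the second condition fails with probability at most $2(10m^3N)^2/N^3+1/T$. Hence $\mathbb P(\mathcal E)\ge0.9$.

Call a draw of type $b$ in batch $b$ a *candidate*. Its index is $i$ for decoy $(b,i)$, and $i_b^*$ for the target. The *record* lists the roles drawn in all copies, with two coarsenings during batch $b$ in the fixed copy:

- a candidate is recorded only by its index;
- a mask $(b,c,i,e)$ is recorded as $[c,i]$, and a decoy of type $c>b$ is recorded as $[c,i_b^*]$.

Let $O$ contain the targets before $b$ and all roles of the copy drawn up to and including the first draw of target $b$. We claim that, on $\mathcal E$, the links within $O$ are given by a fixed rule applied to the record. The rule does not use which candidate is the target. There are three cases.

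1. A point recorded as $[c,i]$ is linked exactly to the targets $a\sim c$ of earlier stages and to the candidates of index $i$. For masks, this is (L2) and (L3). For decoys, it follows from (L1), because $b\sim c$, while $a\not\sim c$ for every other position $a$ in the stage of $b$.
2. A candidate of index $i$ is linked exactly to the targets $a\sim b$, the points recorded as $[c,i]$, and the earlier masks $(b,c,i,e)$. Only the additional links of target $b$ under (L1) need checking. Suppose that $b\sim c$ and a fresh decoy of type $c$ has been drawn. Then the supplier of $c$ has been used in this stage at a position no later than $b$. By the definition of $\sim$, that position is $b$, so the decoy is recorded as $[c,i_b^*]$.
3. Every other link joins earlier targets or exactly recorded roles, and is determined by those roles and the earlier record.

Moreover, every link within $O$ has lower type at most $b$. Indeed, $O$ contains no later target, no mask of a later stage, and no fresh decoy of a later position in this stage.

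Now condition on the whole role sequence and the indices. Say that a pair of opposite entries has *level $a$* if the lower of its two types is $a$. The right side of (A.1) is determined by the levels below $a$. Given those levels, the pairs at level $a$ are independent. Each pair is uniform, subject to (A.1) if it is linked, and each single entry is uniform.

Induction on the level now gives the law of the points in $O$. They have uniformly random distinct names of the appropriate types, and uniform entries subject only to (A.1) for the links within $O$. These constraints involve only $w_1,\dots,w_{b-1}$, which belong to $O$.

This recipe simulates the features from any record, consistently across prefixes. We stop the simulation if the record itself shows a violation of $\mathcal E$. On $\mathcal E$, the true features up to the first draw of target $b$ have the simulated conditional law.

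**Step 5: The loss.** Consider an ideal experiment in which every decoy of type $c>b$ drawn in batch $b$ is replaced by the dummy. Compare the two records given $i_b^*$, with draws of target $b$ flagged. In both experiments the rounds are independent.

Each decoy type has probability $\alpha=N\varepsilon_l/D$ per round. In the ideal experiment, each outcome $[c,i_b^*]$ has probability at least $\beta/(2D)$, and the dummy has probability at least $1/(4D)$. Bounding the Kullback–Leibler divergence of each round by its $\chi^2$-divergence, the total divergence is at most
$$\frac{10D}{\varepsilon_l}\Big(\frac{2Dm\alpha^2}{\beta}+4Dm^2\alpha^2\Big)\le120\,m^3N^5\varepsilon_l\le\frac{120\,m^3}{N}.$$
By Pinsker's inequality, the two flagged records are within total variation distance $0.1$.

Let $Z$ be the rank of the first draw of target $b$ among the candidates. In the ideal experiment, $i_b^*$ affects the record only through the index of the target. We can therefore generate the ideal record up to candidate $Z$ in two steps. First generate a record whose candidates have independent uniform indices. Then stop at an independent geometric $Z$, whose success probability is at most $1/N$.

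Run the forecaster on the simulated features, labeling all candidates $0$. Let $p_z$ be the probability it gives to label $1$ at candidate $z$, and put
$$Q_z=p_z\prod_{z'<z}(1-p_{z'}).$$
Set $Q_z=0$ if there is no such candidate. Since $\sum_zQ_z\le1$, at most $\sqrt N$ values of $z$ have $Q_z\ge N^{-1/2}$. By independence, $\mathbb P(Q_Z\ge N^{-1/2})\le N^{-1/2}$.

In the true experiment, the loss on these candidates is thus at least $\frac12\log N$ with probability at least $0.9-0.1-N^{-1/2}\ge1/2$. Summing over positions and copies gives $R_T(d,K)\ge DJ(\log N)/4$, which is the first claim. For the second, take $s=\lceil\log(2K)\rceil$. ∎

### A.2 Proof of Lemma 2

Assume $W\ne\emptyset$ and condition on the $K$ multisets. Then $S$ consists of independent uniform subsets of sizes $n_k$.

For $B\subseteq U$, put $P=\mathrm{Pat}(W,B)$. Deleting entry $i$ leaves $P-e_i$ patterns, where $e_i$ counts the edges in direction $i$. We have $e_i\le P/2$ and $\sum_ie_i\le dP$, so
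$$\sum_{i\in B}\Big(\frac1{P-e_i}-\frac1P\Big)\le\frac{2d}P .$$
Start from $U$ and delete each entry independently at rate one. The display shows that $\frac{d}{dt}\mathbb E[1/P]\le2d\,\mathbb E[1/P]$. Hence a subset $B_p$ that keeps each entry with probability $p$ satisfies
$$\mathbb E\big[\mathrm{Pat}(W,U)/\mathrm{Pat}(W,B_p)\big]\le p^{-2d}.$$

Call a subset *bad* if this ratio exceeds $e^d(2Q\lambda)^{2d}$. Subsets of bad sets are bad. By Markov's inequality, $B_{1/(2Q\lambda)}$ is bad with probability at most $e^{-d}$. The set $B_{1/(2Q)}$ can be coupled to contain $\lambda$ independent such sets, so it is bad with probability at most $e^{-\lambda d}$.

Again by Markov's inequality, with probability at least $2^{-K}$ the set $B_{1/(2Q)}$ has at most $n_k$ entries from sample $k$, for every $k$. Given this event, adding uniformly chosen entries extends it to a set distributed as $S$. Therefore $\mathbb P(S\text{ is bad})\le2^Ke^{-\lambda d}$. ∎

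### A.3 Conventions for Propositions 3 and 4

**Finite pools.** When a source is introduced, draw a *pool* of $T^5$ independent points from it. Replace its subsequent draws by uniform draws from the pool. The environment applies its original rule to the observed past, using source 1 if that rule ever requests more than $K$ sources.

The two processes can be coupled to agree unless a pool index is drawn twice, which has probability at most $T^{-3}$. We may therefore take $\mu_k$ to be uniform on its pool. The pools contain at most $T^6$ points, so $\mathcal H$ has at most $e^{7dL}$ patterns on them.

**Streams.** To analyze a phase, we condition on the earlier history and the current pools. Each source then supplies an independent i.i.d. stream, which the environment reads in order. Every sample in the phase is a union of stream prefixes, described by a count vector $\mathbf n\in\{0,\dots,T\}^K$. Sizes of intersections with a sample count multiplicity.

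**Concentration.** Put $u=C_0(d+K)L$ for a large constant $C_0$. For large $T$ we have $Cu\le dr$ and $CKu\le dr^2$, for each of the constants $C$ below. We use two standard inequalities.

- **(C1)** A sum of independent $[0,1]$ variables with mean $M$ is within $\eta M+2u/\eta$ of $M$, except with probability $2e^{-u}$. This holds for each $0<\eta\le1$, by Bernstein's inequality.
- **(C2)** Adapted variables $Z_t\in[0,1]$ with conditional means $p_t$ satisfy $\sum Z_t\le2\sum p_t+u$, except with probability $e^{-u}$. This holds because $\exp\sum(Z_t-2p_t)$ is a supermartingale.

A *standard union bound* ranges over a bounded number of pool patterns, pool subsets of size at most $d$, count vectors and integers up to $T$. For large $C_0$, it turns failure probability $2e^{-u}$ into at most $T^{-10}$.

Each proof uses a bounded number of such events per phase. Including the coupling, its total failure probability is below $T^{-2}$.

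### A.4 Proof of Proposition 3

Fix a phase. Let block $I_{k,i}$ consist of entries $2^i,\dots,2^{i+1}-1$ of stream $k$, for $0\le i\le\log_2(T+1)$. Add $(r-1)2^i$ independent ghost draws from $\mu_k$ to obtain $U_{k,i}$.

For a count vector $\mathbf n$ with sample $S$, put
$$i_k=\lfloor\log_2(n_k+1)\rfloor,\qquad U=\bigcup_k\bigcup_{i\le i_k}U_{k,i},\qquad\Lambda_{\mathbf n}(g)=\sum_kn_k\,\mu_k(\mathrm{Err}(g)).$$
Then $S\subseteq U$, and $U$ has at most $2r(n_k+1)$ entries from source $k$. Let $\tilde{\mathbf n}$ round each nonzero $n_k$ down to a power of $1+1/r$. The pair $(\tilde{\mathbf n},(i_k)_k)$ takes at most $r^{3K}$ values.

**Step 1: Uniform estimates.** By (C1) and a standard union bound, for all $h,g,\mathbf n$,
$$|\mathrm{err}_S(g)-\Lambda_{\mathbf n}(g)|\le\Lambda_{\mathbf n}(g)/r+dr^2,\qquad|\mathrm{Err}(g)\cap U|\le4r(\Lambda_{\mathbf n}(g)+K)+Cu .$$
Also $|\Lambda_{\mathbf n}-\Lambda_{\tilde{\mathbf n}}|\le\Lambda_{\mathbf n}/r$. Suppose that $\mathrm{err}_S(g)$ or $\Lambda_{\tilde{\mathbf n}}(g)$ is at most $4L\gamma$. Then $\Lambda_{\mathbf n}(g)\le9L\gamma$, and hence
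$$|\mathrm{err}_S(g)-\Lambda_{\tilde{\mathbf n}}(g)|\le\gamma/2,\qquad|\mathrm{Err}(g)\cap U|\le dr^5.\tag{A.2}$$
In the same way, every set $A=\mathrm{Err}(g)\cap\mathrm{Err}(g')$ satisfies, for all $k,i$,
$$2^i\mu_k(A)\le\tfrac2r\,|A\cap U_{k,i}|+d.\tag{A.3}$$

Next consider all classes of the form
$$W=\{g\in V:\ \Lambda_{\tilde{\mathbf n}}(g)\le\theta+\gamma/2,\ g=\xi\text{ on }E'\}.\tag{A.4}$$
Here $\theta\le3L\gamma$ is a multiple of $\gamma$, the set $E'$ has at most $dr^5$ pool points, and $\xi$ labels $E'$. Both $V$ and $\Lambda_{\tilde{\mathbf n}}$ depend on $h$ only through its pool pattern. So there are at most $e^{dr^6}$ pairs $(W,\mathbf n)$. Lemma 2 with $Q=2r$ and $\lambda=r^7$ shows that, except with probability $T^{-10}$, all of them satisfy
$$\mathrm{Pat}(W,U)\le r^{Cd}\,\mathrm{Pat}(W,S).\tag{A.5}$$

**Step 2: One prior for all count vectors.** Fix the pool pattern of $h$. Given $\tilde{\mathbf n}$ and $U$, define $\mathrm{Draw}^*(E)$ as follows. Choose $\theta$ uniformly from its possible values, and choose $\xi$ uniformly among the patterns of $\mathcal H$ on $E'=E\cap U$. Return a uniform element of $\mathrm{Rep}(U)\cap W$, with $W$ as in (A.4). If this set is empty, return a fixed hypothesis.

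Suppose $|E\cap U|\le dr^5$. Let $\theta$ be the threshold selected by $\mathrm{Draw}(E)$, let $g\in F_\theta$, and let $\xi$ be the pattern of $g$ on $E\cap U$. Since $\mathrm{Rep}(S)\subseteq\mathrm{Rep}(U)$, (A.2) gives $g\in\mathrm{Rep}(U)\cap W$. Every member of $W$ is correct on $S\cap E$, and by (A.2) it makes at most $\theta+\gamma$ errors on $S$. By (A.5) and the choice of $\theta$,
$$|\mathrm{Rep}(U)\cap W|\le r^{Cd}\,\mathrm{Pat}(W,S)\le r^{Cd}|F_{\theta+\gamma}|\le r^{Cd}e^d|F_\theta| .$$
There are at most $3L(er^5)^d$ choices of $(\theta,\xi)$, so
$$\mathbb P(\mathrm{Draw}(E)=g)\le r^{Cd}\,\mathbb P(\mathrm{Draw}^*(E)=g).$$

Define a prior $\Pi$ by the following experiment. Choose $(\tilde{\mathbf n},(i_k)_k)$ uniformly. Let $g_1^*=\mathrm{Draw}^*(\emptyset)$ and $g_2^*=\mathrm{Draw}^*(\mathrm{Err}(g_1^*))$, and return one of the two by a fair coin. This prior depends on the streams only through the multisets $U_{k,i}$.

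Apply the last display twice, using (A.2) for $E=\mathrm{Err}(g_1)$. For every count vector,
$$\mathbb P(g_j=g)\le e^{C(d+K)\ell}\,\Pi(g),\qquad j=1,2.\tag{A.6}$$

**Step 3: Error sets missed by a block.** Condition on all the multisets $U_{k,i}$. The blocks $I_{k,i}$ are then independent uniform subsets of relative size $1/r$.

If $|\mathrm{Err}(g)\cap U_{k,i}|\le dr^5$, define
$$Z_{k,i}(g)=\tfrac1r\max\big\{|A\cap U_{k,i}|:\ A=\mathrm{Err}(g)\cap\mathrm{Err}(g'),\ g'\in\mathcal H,\ A\cap I_{k,i}=\emptyset\big\}.$$
Otherwise put $Z_{k,i}(g)=0$. The block misses a fixed set of $v$ entries with probability at most $e^{-v/r}$. By Sauer's lemma, the sets $A$ have at most $(er^5)^d$ traces on $U_{k,i}$. Hence $\mathbb E\,e^{Z_{k,i}(g)}\le(er^5)^d$.

The variables
$$Y_{k,i}=\Big(\log\mathbb E_{g\sim\Pi}\,e^{Z_{k,i}(g)}-d\log(er^5)\Big)_+$$
are therefore conditionally independent, with $\mathbb E\,e^{Y_{k,i}}\le2$. There are at most $2KL$ of them. Markov's inequality and a standard union bound give $\sum_{k,i}Y_{k,i}\le2u$ for all $h$.

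Consider a draw in block $i+1$ of source $k$, so that $I_{k,i}\subseteq S$. The majority errs only on the three pairwise intersections of the sets $\mathrm{Err}(g_j)$, and each of these misses $S$. By (A.2) and (A.3), its error under $\mu_k$ is at most
$$2^{-i}\big(4Z_{k,i}(g_1)+2Z_{k,i}(g_2)+3d\big).$$
Jensen's inequality and (A.6) bound the mean of $Z_{k,i}(g_j)$ over the learner's coins by $C(d+K)\ell+Y_{k,i}$. Let $p_t$ be the probability of a mistake at round $t$, given the past and the pools. Then
$$\sum_{t\text{ in block }i+1\text{ of source }k}p_t\le C(d+K)\ell+12\,Y_{k,i}.\tag{A.7}$$
Block $0$ contributes at most $1$.

**Step 4: Summing over phases.** Let $o_k$ be the number of draws from source $k$ before the phase, and let $n_k$ now be the number during it. The successive draws from a source, over the whole run, form a prefix of an i.i.d. sequence. By a standard union bound, any two hypotheses that agree on its first $o$ draws disagree on $\mu_k$-mass at most $u/o$.

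Since $g_1,g_2,h\in V$, we get $p_t\le2u/o_k$ on source $k$. The first $\lfloor o_k/r\rfloor$ draws of the phase thus contribute at most $d$ to $\sum p_t$. The remaining draws meet at most
$$2+\log_2\frac{2r(o_k+n_k+1)}{o_k+1}$$
blocks. Over all phases, this telescopes to at most $C(L+K\ell)$ blocks per source. By (A.7),
$$\sum_{t=1}^Tp_t\le K^2d+CK(L+K\ell)(d+K)\ell+CKu .$$
Finally, apply (C2) in each phase, with a standard union bound over the pool pattern of $h$. The number of mistakes is at most $2\sum_tp_t+Ku$, which has the claimed order. ∎

### A.5 Proof of Proposition 4

Fix a phase and consider its red rounds. Give each source independent red and blue streams. The current class $W$ is determined by the pool pattern of $h$ and a vector of red prefixes.

Apply (C1) to the blue streams, conditionally on the red ones, with a standard union bound. For every such $W$, every set $A$ of at most $d$ pool points, and every prefix $B_k$ of blue stream $k$, of length $b_k$, we obtain
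$$\tfrac12b_k\,\mu_k(\mathrm{ext}_W(A))-Cu\le|\mathrm{ext}_W(A)\cap B_k|\le2b_k\,\mu_k(\mathrm{ext}_W(A))+Cu.\tag{A.8}$$
By (C1) applied to the colors, each source has at all times at most $2b_k+Cu$ red draws, where $b_k$ is its current blue count.

Call blue count vectors $\mathbf b\le\mathbf b'$ *close* if $b_k'+1\le r(b_k+1)$ for all $k$. A *crossing* occurs when some $b_k+1$ reaches a new power of $r$. There are at most $KL/\ell$ crossings in the phase. A time interval with $j$ crossings splits into at most $j+1$ intervals with close endpoints.

**Step 1: Growth between close samples.** Let $B\subseteq B'$ have close count vectors. By (A.8),
$$|\mathrm{ext}_W(A)\cap B'|\le4r\,|\mathrm{ext}_W(A)\cap B|+CrKu .$$
Let $\mathcal A_j$ be the family of shattered subsets of $B'$ with exactly $j$ entries outside $B$. Shattered sets have at most $d$ entries, so double counting gives
$$\sum_{A\in\mathcal A_j}|\mathrm{ext}_W(A)\cap B|\le d\,|\mathcal A_j|.\tag{A.9}$$
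Counting extensions by entries outside $B$, we obtain
$$(j+1)|\mathcal A_{j+1}|\le\sum_{A\in\mathcal A_j}|\mathrm{ext}_W(A)\cap B'|\le dr^3|\mathcal A_j| .$$
Therefore
$$\mathrm{Sh}(W,B')\le\mathrm{Sh}(W,B)\sum_{j\le d}\frac{(dr^3)^j}{j!}\le(er^3)^d\,\mathrm{Sh}(W,B).\tag{A.10}$$

**Step 2: There are few refreshes.** Let the reference sample $B$ have counts $\mathbf b$. By (A.8), and (A.9) with $j=0$, the conditional mean of $\sigma_t$ at a red draw from source $k$ is at most $\min\{1,Cu/(b_k+1)\}$.

Until the first crossing after $B$ was set, source $k$ has at most $2r(b_k+1)+Cu$ red draws. The conditional means over this period therefore sum to at most $CrKu$. Apply (C2), with a standard union bound over $h$ and over time intervals. It shows that the sum of the $\sigma_t$ over this period is at most $dr^3$.

Each refresh thus requires a new crossing. So there are at most $KL/\ell$ refreshes, and
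$$\sum_t\sigma_t\le(KL/\ell+1)(dr^3+1).\tag{A.11}$$

**Step 3: The loss.** The potential $\log\mathrm{Sh}(W,B)$ starts at $0$. It stays nonnegative because $h\in W$. At a red round it falls by $-\log\rho_t(y_t)$, and it rises only at refreshes. The refreshes together consist of at most $2KL/\ell$ close steps. By (A.10),
$$\sum_t-\log\rho_t(y_t)\le\frac{2KL}{\ell}\,d\log(er^3)\le CKdL.\tag{A.12}$$

Inclusion–exclusion gives $\rho_t(0)+\rho_t(1)\le1+\sigma_t$. Hence $\rho_t(1-y_t)\le\sigma_t-\log\rho_t(y_t)$. Summing (A.11) and (A.12) over both colors and all phases,
$$\sum_{t=1}^T-\log\rho_t(y_t)\le CK^2dL,\qquad\sum_{t=1}^T\rho_t(1-y_t)\le Cdr^4 .$$
A wrong guess costs $4\log r-\log\rho_t(y_t)$, and a correct guess costs at most $2r^{-4}\rho_t(1-y_t)$. Adding these costs proves the claim. ∎

### A.6 Proof of Theorem 5

Let the combined algorithm predict $1/2$ once the past labels are inconsistent with $\mathcal H$. Propositions 3 and 4 give a number $B_0$, of the order stated in the theorem, with the following property. With probability at least $1-2T^{-2}$, the algorithm run with the true phases has loss at most $B_0$ for every $h$. By Markov's inequality, outside a set of feature sequences of probability $4T^{-2}\le1/T$, this holds with probability at least $1/2$ over the learner's coins.

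Let $Q(y^t\,\|\,x^t)$ be the probability that the algorithm assigns to $y^t$, averaged over its coins and over the at most $T^K$ choices of phase boundaries. This is a deterministic sequential probability assignment that does not depend on $P$. Outside the exceptional set,
$$Q(h(X^T)\,\|\,X^T)\ge\frac{e^{-B_0}}{2T^K}\qquad\text{for all }h\in\mathcal H .$$

Given the features, split $[0,1)$ recursively into half-open intervals of lengths $Q(y^t\,\|\,x^t)$. For $z\in[0,1)$, let $g_z(x^t)$ be the last label of the sequence $y^t$ whose interval contains $z$. Let $\mathcal G$ consist of the $g_z$ for which $z$ is a multiple of $1/\lceil2T^Ke^{B_0}\rceil$.

Every interval of length at least $e^{-B_0}/(2T^K)$ contains such a $z$. Hence $\mathcal G$ is a cover, with $\log|\mathcal G|\le B_0+KL+2$.

For the regret, give half the prior weight to the uniform mixture over $\mathcal G$ and half to the fair coin. The loss is at most $\log(2|\mathcal G|)$ when the cover succeeds, and at most $(T+1)\log2$ always. Thus $R_T(d,K)\le B_0+KL+C$. ∎
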